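\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}}

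\begin{document}

\title{How Much Does Computational Hardness Protect a Gradient Code?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the most harmful stragglers for an approximate gradient code is NP-hard, and this has been proposed as a source of robustness. We ask how much less damage an efficient adversary can be forced to do than an unbounded one. The answer depends on the decoder. Under one-step decoding, for which the NP-hardness was proved, an efficient adversary always comes within a constant factor of the worst case. Under optimal decoding, the best achievable factor for regular codes with $s$ tasks per node is $\Theta(s)$ unless $\mathrm{NP}=\mathrm{RP}$, so the trivial attack is optimal. Assuming one-way functions, we also construct codes on which efficient adversaries do asymptotically no better than random stragglers, although a small hidden set of stragglers causes almost the largest possible error.
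\end{abstract}

\section{Introduction}

Gradient coding \cite{tandon} lets a master recover a sum of $k$ gradients without waiting for its slowest compute nodes, the \emph{stragglers}. Each node computes $s$ of the gradients and returns one linear combination of them. If approximate recovery is acceptable, $s$ can stay small even when a constant fraction of the nodes straggle \cite{raviv,cpe}.

Codes differ widely when an adversary chooses the stragglers. The Fractional Repetition Code (FRC) can be made to incur squared error $\Theta(k)$ \cite{cpe}. A code built from a Ramanujan graph never incurs more than $O(k/s)$, and this order cannot be improved, because the adversary can silence every node holding one of $\Theta(k/s)$ chosen tasks \cite{raviv}. Later work obtained guarantees against unbounded adversaries from block designs and their relaxations \cite{kadhe,sakorikar,jiang}, and studied codes that handle both random and adversarial stragglers \cite{gw,dgm}.

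Charles, Papailiopoulos and Ellenberg \cite{cpe} suggested a different defense. They proved that maximizing the error of their one-step decoder is NP-hard, and argued that the average-case error may then describe a code better than its worst-case error. In \cite{sbc}, certain attacks on stochastic block codes were related to community detection, but no parameters were identified that combine NP-hardness with small average error.

An adversary, however, has no need for the exact maximum. Hardness is a defense only if efficient attacks fall far short of it. We therefore ask how large this shortfall can be, and whether the master can influence it by its choice of decoder. To our knowledge, no hardness of approximation has been shown for straggler selection, and no hardness of any kind has been shown under optimal decoding.

\paragraph{Our Contributions}
We determine the order of the shortfall for both decoders of \cite{cpe}. For one-step decoding it is bounded by a constant, for every code. For optimal decoding on regular binary codes it is $\Theta(s)$. In fact, it is NP-hard to distinguish a code that is as fragile as an FRC from one that is as robust as a Ramanujan graph, up to constant factors. This remains true if the fragile code is broken by $1\%$ of the nodes and the robust code withstands the loss of any $99\%$.

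The iterative decoder of \cite{cpe} connects these extremes. We show that its shortfall stays bounded as $s\to\infty$ exactly when the number of steps stays bounded. Finally, we show how to hide a fatal set of stragglers in an arbitrary code, at the cost of a constant number of extra tasks per node. This gives codes for which the suggestion of \cite{cpe} holds literally: the average-case error governs every efficient adversary up to a factor $1+o(1)$, while the worst-case error is $(1-o(1))k$.

Our attacks start from Nesterov's rounding theorem \cite{nesterov}. Our reductions start from a variant of the known hardness of overdetermined linear systems over the reals \cite{abss,fgkp,gr}. That hardness has been applied to robust regression, where data are deleted to \emph{decrease} a residual \cite{psz}. Our last construction is in the spirit of the undetectable backdoors of \cite{gkvz}.

\section{Setup}

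\subsection{Notation}
Vectors and matrices are written in bold, and $\ones$ is the all-ones vector of the appropriate length. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Other $\ell_p$ norms carry a subscript. The entrywise positive part of $\vv$ is $\vv_+$. Column $j$ of $\mG$ is $\vg_j$, and $\mG_S$ is the submatrix with columns in $S$. We write $[n]=\{1,\dots,n\}$. Inputs to algorithms are rational.

\subsection{Problem Statement}
A code is a $k\times n$ matrix $\mG$, whose rows are tasks and whose columns are compute nodes. We call it \emph{$s$-regular} if $n=k$, its entries lie in $\{0,1\}$, and each row and column has $s$ ones. FRCs and adjacency matrices of regular graphs are examples. Fix a rational straggler fraction $\delta\in(0,1)$ and put $p=1-\delta$. A set $S$ of $r=pn$ non-stragglers gives the matrix $\mA=\mG_S$. Following \cite{cpe}, the \emph{optimal} and \emph{one-step} decoding errors are
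$$\err(\mA)=\min_{\vx}\|\mA\vx-\ones\|^2,\qquad \err_1(\mA)=\|\rho\mA\ones-\ones\|^2,$$
where $\rho>0$ is given. By Cauchy--Schwarz, every $\vw\ne\zero$ with $\mA^T\vw=\zero$ satisfies
\begin{equation}\label{dual}
\err(\mA)\ge (\vw^T\ones)^2/\|\vw\|^2 .
\end{equation}

For an $s$-regular code we also consider the \emph{algorithmic} decoding error of \cite{cpe},
$$\err_t(\mA)=\|\vu_t\|^2,\qquad \vu_t=\mB^t\ones,\qquad \mB=\mI-\mA\mA^T/\nu,\qquad \nu=ps^2 .$$
Since $\mA^T\ones=s\ones$, the case $t=1$ is one-step decoding with the usual choice $\rho=k/(rs)$. We always have $\err_t(\mA)\ge\err(\mA)$. We use $\err_t$ with $t>1$ only when $\delta<1/2$. The eigenvalues of $\mB$ then lie in $[-\delta/p,1]\subset(-1,1]$, so $\err_t(\mA)$ decreases to $\err(\mA)$.

\begin{definition}
An \emph{efficient adversary} is a randomized polynomial-time algorithm that reads $\mG$ and outputs a set of $r$ non-stragglers. It has \emph{ratio} $\alpha$, for a given decoder and class of codes, if on every code in the class it causes at least $1/\alpha$ times the worst-case error with probability at least $1/2$.
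\end{definition}

For an $s$-regular code, the vector $\ones-\mA\ones/s$ has entries in $[0,1]$ that sum to $\delta k$. Hence $\err(\mA)\le\delta k$. The \emph{trivial attack} of \cite{raviv} silences all holders of $\lfloor\delta k/s\rfloor$ tasks and causes error at least $\lfloor\delta k/s\rfloor$. Its ratio is therefore at most $(1+o(1))s$ for fixed $s$. Our main theorem says when one can do better.

\begin{theorem}\label{main}
Fix $\delta$ and assume $\mathrm{NP}\ne\mathrm{RP}$. The best ratio of an efficient adversary on $s$-regular codes is
\begin{enumerate}
\item $O(1)$ under one-step decoding;
\item at least $\Omega(\min\{t,s\})$ and at most $2^{O(t)}$ under $t$-step decoding, if $\delta<1/2$;
\item $\Theta(s)$ under optimal decoding.
\end{enumerate}
The implied constants depend only on $\delta$, and the upper bounds are unconditional.
\end{theorem}

The upper bounds are Theorems \ref{onestep} and \ref{tstep} and the trivial attack. The lower bounds are Corollary \ref{lower}, which follows from the stronger Theorem \ref{hard}. For codes with arbitrary coefficients, hardness can remove the adversary's advantage altogether. Corollary \ref{plane} is the formal version of the following statement.

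\begin{theorem}\label{main2}
If one-way functions exist, we can efficiently sample codes with worst-case optimal decoding error $(1-o(1))k$ on which no efficient adversary causes more than $1+o(1)$ times the error of random stragglers, which is $O(\sqrt k)$.
\end{theorem}

\section{Adversarial Stragglers and Fast Decoders}

Let $\mathcal P=\{\vxi\in[0,1]^n:\ones^T\vxi=r\}$. The vertices of $\mathcal P$ are the indicator vectors of the possible sets of non-stragglers. A vertex maximizing a given affine function can be found by sorting. For a code $\mG$, define
$$\mM=\mG\Big(\mI-\frac1n\ones\ones^T\Big),\qquad \Lambda=\max_{\vx\in\{\pm1\}^n}\|\mM\vx\|,\qquad \mu=\min\{\delta,1-\delta\}.$$

\begin{lemma}\label{sdp}
Every vertex $\vxi$ of $\mathcal P$ satisfies $\|\mG(\vxi-p\ones)\|\le\Lambda/2$. In polynomial time, with probability at least $1/2$, we can find $\vz$ such that $p\ones\pm\vz\in\mathcal P$ and $\|\mG\vz\|\ge\mu\Lambda/4$.
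\end{lemma}

\begin{proof}
The first claim follows from $\mG(\vxi-p\ones)=\mM\vxi=\frac12\mM(2\vxi-\ones)$.

Nesterov's theorem \cite{nesterov} states that for positive semidefinite $\mathbf Q$, hyperplane rounding of the semidefinite relaxation of $\max_{\vx\in\{\pm1\}^n}\vx^T\mathbf Q\vx$ attains at least $2/\pi$ of the maximum in expectation. Since $5/8<2/\pi$, we obtain in polynomial time a random sign vector with $\mathbb E\|\mM\vx\|^2\ge\frac58\Lambda^2$. As $\|\mM\vx\|\le\Lambda$, it follows that $\|\mM\vx\|\ge\Lambda/2$ with probability at least $1/2$. Take $\vz=\frac\mu2(\mI-\frac1n\ones\ones^T)\vx$. Its entries lie in $[-\mu,\mu]$ and sum to zero, and $\mG\vz=\frac\mu2\mM\vx$.
\end{proof}

\subsection{One-step Decoding}
We first treat the problem shown to be NP-hard in \cite{cpe}.

\begin{theorem}\label{onestep}
There is an efficient adversary with ratio $1+4/\mu^2$ for one-step decoding, for all codes $\mG$ and all $\rho>0$.
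\end{theorem}

\begin{proof}
Let $\vu(\vxi)=\ones-\rho\mG\vxi$ and $a=\|\vu(p\ones)\|$. By Lemma \ref{sdp} and Cauchy--Schwarz, the worst-case error is at most
$$(a+\rho\Lambda/2)^2\le(1+4/\mu^2)\big(a^2+(\rho\mu\Lambda/4)^2\big).$$
Take $\vz$ from the lemma. By the parallelogram law, one of the two points $\vxi'=p\ones\pm\vz$ has $\|\vu(\vxi')\|^2\ge a^2+(\rho\mu\Lambda/4)^2$. Output a vertex $\vxi$ maximizing $\vu(\vxi')^T\vu(\vxi)$. The maximum is at least $\|\vu(\vxi')\|^2$, so $\|\vu(\vxi)\|\ge\|\vu(\vxi')\|$.
\end{proof}

\subsection{Algorithmic Decoding}
A large residual after one step could be repaired by later steps. To prevent this, we make the \emph{positive part} of the residual large. That part is carried by the tasks that have too few surviving nodes.

\begin{theorem}\label{tstep}
Let $\delta<1/2$. There is an efficient adversary that, on any $s$-regular code, finds with probability at least $1/2$ a non-straggler matrix $\mA$ such that for all $t\ge1$,
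$$\err_t(\mA)\ \ge\ (\delta/30)^{12t}\max_{|S|=r}\err_1(\mG_S)\ \ge\ (\delta/30)^{12t}\max_{|S|=r}\err_t(\mG_S).$$
\end{theorem}

\begin{proof}
Let $\mN=\mG/s$, which is doubly stochastic. Define $\mM$ and $\Lambda$ using $\mN$ in place of $\mG$, so that $\mM=\mN-\frac1k\ones\ones^T$. The one-step residual is $\vu(\vxi)=\ones-\mN\vxi/p$. By Lemma \ref{sdp}, its norm at every vertex is at most $\Lambda/(2p)\le\Lambda$. It therefore suffices to achieve $\|\vu_t\|\ge(\delta/30)^{6t}\Lambda$, and we may assume $\Lambda>0$.

Take $\vz$ from the lemma and let $\vy=\mN\vz$. Changing the sign of $\vz$ if necessary, we have $\|\vy_+\|\ge\delta\Lambda/8$. The adversary outputs a vertex $\vxi$ maximizing $\vy_+^T\vu(\vxi)$. Write $\vu=\vu(\vxi)$ and $\vv=\vu_+$. Since $\vu(p\ones-\vz)=\vy/p$, we have $\vy_+^T\vv\ge\vy_+^T\vu\ge\|\vy_+\|^2$. Thus
\begin{equation}\label{vlarge}
\|\vv\|\ge\delta\Lambda/8 .
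\end{equation}

We now bound $\vv^T\mB\vu$ from below in two ways. The matrix $\mB=\mI-\mN\operatorname{diag}(\vxi)\mN^T/p$ is symmetric, has nonpositive off-diagonal entries, and satisfies $\mB\ones=\vu$. The nonnegative vectors $\vv$ and $\vv-\vu$ have disjoint supports. Therefore
\begin{equation}\label{cubic}
\vv^T\mB\vu\ \ge\ \vv^T\mB\vv=\sum_i u_iv_i^2-\frac12\sum_{i\ne j}\mB_{ij}(v_i-v_j)^2\ \ge\ \|\vv\|_3^3 .
\end{equation}
Next, let $\bar v\ge0$ be the mean entry of $\vv$, and let $\vh=\mM^T\vv=\mN^T(\vv-\bar v\ones)$. Using $\ones^T\vu=0$, $\|\mN\|\le1$ and $\|\vu\|\le\Lambda$, we get
\begin{equation}\label{quad}
\vv^T\mB\vu=\bar v\|\vu\|^2+\|\vv\|^2-\frac1p\vh^T\operatorname{diag}(\vxi)\mN^T\vu\ \ge\ \|\vv\|^2-2\Lambda\|\vh\| .
\end{equation}
The definition of $\Lambda$ gives $\|\vh\|_1\le\Lambda\|\vv\|$. Doubly stochastic matrices are contractions in $\ell_3$, so $\|\vh\|_3\le2\|\vv\|_3$. By Cauchy--Schwarz,
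\begin{equation}\label{interp}
\|\vh\|^4\le\|\vh\|_1\|\vh\|_3^3\le8\Lambda\|\vv\|\,\|\vv\|_3^3 .
\end{equation}
If $\|\vh\|\le\|\vv\|^2/(4\Lambda)$, then \eqref{quad} gives $\|\mB\vu\|\ge\|\vv\|/2$. Otherwise, \eqref{cubic} and \eqref{interp} give $\|\mB\vu\|\ge2^{-11}\|\vv\|^6/\Lambda^5$. In both cases \eqref{vlarge} yields
$$\|\vu_2\|\ge\theta\Lambda\ge\theta\|\vu_1\|,\qquad\text{where }\theta=2^{-11}(\delta/8)^6\ge(\delta/30)^6 .$$
Finally, $\|\vu_t\|^2=\vu_{t-1}^T\vu_{t+1}\le\|\vu_{t-1}\|\|\vu_{t+1}\|$, so the ratios $\|\vu_{t+1}\|/\|\vu_t\|$ are nondecreasing. Hence $\|\vu_t\|\ge\theta^{t-1}\|\vu_1\|\ge\theta^t\Lambda$.
\end{proof}

\section{Adversarial Stragglers and Optimal Decoding}

In this section we prove that the trivial attack is optimal up to a constant factor.

\begin{theorem}\label{hard}
For every $\epsilon\in(0,1/2]$ there are $c,C,s_0>0$ with the following property. For each fixed $s\ge s_0$, a deterministic polynomial-time algorithm maps a 3SAT formula $\varphi$ to an $s$-regular $k\times k$ code $\mG$ such that:
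\begin{enumerate}
\item If $\varphi$ is satisfiable, there is a set $T$ of at most $\epsilon k$ nodes such that $\err(\mG_S)\ge ck$ for every $S$ disjoint from $T$. The set $T$ is efficiently computable from a satisfying assignment.
\item If $\varphi$ is unsatisfiable, then for every $S$ with $|S|\ge\epsilon k$ there is an $\vx$ with
$$\|\mG_S\vx-\ones\|^2\le Ck/s\qquad\text{and}\qquad\|\vx\|^2\le Ck/s^2 .$$
\end{enumerate}
We may require $k$ to be divisible by any given constant.
\end{theorem}

Most nodes will represent a linear equation through some of their tasks, and will receive their remaining tasks from an expander. If the surviving equations have a common Boolean solution, it yields a vector $\vw$ for \eqref{dual}. If they are far from consistent, the master can cancel them using small coefficients, and what remains behaves like an expander code.

\subsection{Hard Systems of Equations}
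It is known to be NP-hard to distinguish almost satisfiable real linear systems from those in which few equations can be satisfied \cite{fgkp,gr}. We need nonnegative coefficients, a common right-hand side, a Boolean solution and a constant margin all at once, so we include a proof. It uses an encoding of label cover in the style of \cite{abss} and the standard Vandermonde method of combining equations.

A \emph{label cover} instance is a bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge $(u,v)$. A labeling of the vertices by $\Sigma$ satisfies the edge if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP and parallel repetition theorems \cite{almss,raz}. For every $\gamma>0$ there are a finite $\Sigma$ and a polynomial-time reduction from 3SAT under which a satisfying assignment efficiently yields a labeling satisfying all edges, while for an unsatisfiable formula every labeling satisfies less than a $\gamma$ fraction.

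\begin{lemma}\label{equations}
Let $\eta=1/L$ for an integer $L\ge2$. There are positive integers $b,q$, a number $\tau>0$, and a polynomial-time map from formulas $\varphi$ to vectors $\vc_1,\dots,\vc_m\in\mathbb Z_{\ge0}^h$ with $\|\vc_e\|_1\le q$, such that:
\begin{enumerate}
\item From a satisfying assignment we can efficiently compute $\vy\in\{0,1\}^h$ with $\vc_e^T\vy=b$ for all but $\eta m$ indices $e$.
\item If $\varphi$ is unsatisfiable, every $\vy\in\RR^h$ has $|\vc_e^T\vy-b|\le\tau$ for at most $\eta m$ indices $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $J$ with $(1-\eta)^J\le\eta/4$, and take the label cover instance for $\gamma=\eta/(4J)$. Introduce one variable for each pair of a vertex and a label. A \emph{test} consists of an edge $(u,v)$ and a function $f:\Sigma\to[L]$. Its equations are
\begin{align}
\textstyle\sum_{\alpha}y_{u,\alpha}&=1,\label{e1}\\
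\textstyle\sum_{\alpha'\ne\alpha}y_{u,\alpha'}&=1\qquad\text{for each }\alpha\in f^{-1}(1),\label{e2}\\
\textstyle y_{v,\beta}+\sum_{\alpha:\,\pi_{uv}(\alpha)\ne\beta}y_{u,\alpha}&=1\qquad\text{for each }\beta\in\Sigma.\label{e3}
\end{align}
Repeat \eqref{e1} so that every test has exactly $H=2|\Sigma|+1$ equations. The indicator vector of a perfect labeling satisfies them all unless the label of $u$ lies in $f^{-1}(1)$. This happens for an $\eta$ fraction of the tests.

Let $\sigma=1/(20|\Sigma|^2)$. Say that $\vy$ \emph{passes} a test if all its equations hold to within $\sigma$. Call $\alpha$ \emph{heavy} for $u$ if $|y_{u,\alpha}|>2\sigma$, and for each $v$ fix a label $\beta_v$ maximizing $y_{v,\beta}$. Suppose $\vy$ passes a test. By \eqref{e1} and \eqref{e2}, the set $f^{-1}(1)$ contains no heavy label. By \eqref{e1} and \eqref{e3}, each $y_{v,\beta}$ is within $2\sigma$ of the sum of $y_{u,\alpha}$ over $\pi_{uv}^{-1}(\beta)$. One of these sums is at least $(1-\sigma)/|\Sigma|$, so the sum for $\beta_v$ is at least
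$$(1-\sigma)/|\Sigma|-4\sigma>2\sigma|\Sigma| .$$
Hence some heavy label of $u$ is mapped to $\beta_v$.

Suppose that $\vy$ passes at least an $\eta/2$ fraction of all tests. Edges for which $u$ has more than $J$ heavy labels contribute at most $(1-\eta)^J\le\eta/4$ to this fraction. So on at least an $\eta/4$ fraction of the edges, $u$ has at most $J$ heavy labels and one of them maps to $\beta_v$. Labeling $v$ by $\beta_v$, and $u$ by a random heavy label if it has one, satisfies at least a $\gamma$ fraction of the edges in expectation. Thus if $\varphi$ is unsatisfiable, every $\vy$ passes less than an $\eta/2$ fraction of the tests.

Now write the equations of a test as $\mathbf d_i^T\vy=1$ for $0\le i<H$. Let $Z_\ell=\sum_{i<H}\ell^i$ and $b=\prod_{\ell=1}^{2HL}Z_\ell$. Replace the test by the $2HL$ equations
$$\Big(\frac{b}{Z_\ell}\sum_{i<H}\ell^i\mathbf d_i\Big)^T\vy=b,\qquad \ell\in[2HL].$$
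Their coefficients are nonnegative integers with sum at most $q=b(|\Sigma|+1)$. They hold whenever the original equations hold, which proves the first claim. The residuals of any $H$ of them are obtained from the original residuals by a rescaled Vandermonde matrix. These matrices are invertible and come from a fixed finite list. So there is a constant $\tau>0$ such that $\vy$ passes the test whenever $H$ of the new equations hold to within $\tau$. For unsatisfiable $\varphi$, the fraction of equations holding to within $\tau$ is then at most $\eta/2+H/(2HL)=\eta$.
\end{proof}

\subsection{Expanders with Prescribed Degrees}
Alon \cite[Theorem 1.3]{alon} gives, for each fixed $d\ge3$ and all sufficiently large $N$ with $dN$ even, a deterministic polynomial-time construction of a $d$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+1\le3\sqrt d$. We obtain irregular degrees by merging vertices. Repeated edges are avoided by a swapping argument like that of Sauer and Spencer \cite{ss}.

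\begin{lemma}\label{wiring}
Fix an even $d\ge4$ and positive integers $P,\Delta$. There is an $N_0$ with the following property. Let $X,Y$ be finite sets with weights $\bm\alpha\in\{0,\dots,P\}^X$ and $\bm\beta\in\{0,\dots,P\}^Y$, both of total $N\ge N_0$. Let $F\subseteq X\times Y$ be a set of pairs in which each element occurs at most $\Delta$ times. In polynomial time we can construct $\mW\in\{0,1\}^{X\times Y}$ that vanishes on $F$, has row sums $d\bm\alpha$ and column sums $d\bm\beta$, and satisfies
$$\|\mW-\overline\mW\|\le3P\sqrt d,\qquad\text{where }\overline\mW=\frac dN\bm\alpha\bm\beta^T .$$
\end{lemma}

\begin{proof}
View the adjacency matrix $\mathbf E$ of Alon's graph as a bipartite graph between $N$ left points and $N$ right points. Assign the left points to $X$ and the right points to $Y$, so that the number of points each element receives is its weight. Let $\bm\Phi$ and $\bm\Psi$ be the zero-one matrices of these assignments, and let $\mW=\bm\Phi\mathbf E\bm\Psi^T$. The row and column sums are as required. The norm bound follows from $\|\bm\Phi\|,\|\bm\Psi\|\le\sqrt P$ and $\|\mathbf E-\frac dN\ones\ones^T\|\le3\sqrt d$. It remains to choose the assignments so that $\mW$ is zero-one and vanishes on $F$.

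Consider one side. Suppose each point \emph{conflicts} with at most $D$ others, each point is \emph{barred} from at most $D$ elements, and each element bars at most $D$ points. Call a point misplaced if its element bars it or holds a point conflicting with it. Given a misplaced point $i$, we exchange it with a point $i'$ of another element so that neither is misplaced afterwards. At most $P+D+3PD$ choices of $i'$ fail, and the exchange creates no new misplaced point. If $N>P+D+3PD$, then at most $N$ exchanges leave no point misplaced.

First apply this to the right points, where two points conflict if they have a common neighbor. Each left point then has $d$ distinct neighbors in $Y$, and each element of $Y$ has at most $dP$ left neighbors. Next apply it to the left points. Two of them conflict if they have a common neighbor in $Y$, and $x\in X$ bars any point having a neighbor $y$ with $(x,y)\in F$. In both applications we may take $D=d^2P+dP\Delta$. The resulting $\mW$ is zero-one and vanishes on $F$.
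\end{proof}

\subsection{Improving on the Trivial Attack is NP-hard}

\begin{proof}[Proof of Theorem \ref{hard}]
Apply Lemma \ref{equations} with $L=\lceil3/\epsilon\rceil$, and discard variables that occur in no equation. Set
$$K=2qL,\qquad P=K(L+1),\qquad s_0=8P .$$
Let $d$ be the largest even integer with $2dP\le s$. Then $d\ge4$, $2dP\ge s/2$ and $s-2dP<4P$. Let $R\ge s$ be a constant that exceeds the thresholds $N_0$ needed below and is divisible by any desired constant. Implied constants in this proof depend only on $\epsilon$, and not on $s$ or $R$.

\medskip\noindent\textbf{Nodes and tasks.}
Create $RK$ \emph{equation nodes} for each equation, and write $e(j)$ for the equation of node $j$. Add $n_1=2qRm$ \emph{spare nodes}. There are $Ln_1$ equation nodes, so the total number of nodes is $k=(L+1)n_1$.

Create $k$ tasks. For each variable $v\in[h]$, set aside a cluster $V_v$ of $R\sum_e(\vc_e)_v$ tasks. The clusters are disjoint and together contain at most $Rqm=n_1/2$ tasks. Let $V_0$ consist of the other tasks. Split all tasks into $k/2$ pairs so that every cluster task has its partner in $V_0$. Fix a set $U$ of exactly $n_1$ tasks containing the clusters and their partners.

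\medskip\noindent\textbf{The code.}
We let $\mG=\mG_1+\mG_2+\mG_3$, where the three zero-one layers have disjoint supports.

To build $\mG_1$, apply Lemma \ref{wiring} with degree $2d$ to each set $V_v$, $0\le v\le h$, giving each of its tasks weight $K$. For $v\ge1$, the other side consists of the equation nodes, and node $j$ has weight $(\vc_{e(j)})_v$. Both sides have total weight $RK\sum_e(\vc_e)_v$. For $v=0$, the other side consists of the spare nodes, with arbitrary weights in $\{0,\dots,P\}$ totaling $K|V_0|$. Such weights exist because $K|V_0|\le Kk=Pn_1$. Let $\omega_j\le P$ be the total weight of node $j$ in this layer. Then $\sum_j\omega_j=Kk$, and $\omega_j=\ones^T\vc_{e(j)}$ for equation nodes. The row sums of $\mG_1$ are $2dK$, and column $j$ has sum $2d\omega_j$.

To build $\mG_2$, apply the lemma with degree $d$ and weight bound $2P$. One side consists of the $k/2$ pairs, each of weight $2(P-K)$. The other consists of all nodes, and node $j$ has weight $P-\omega_j$. Both totals are $k(P-K)$. Forbid a node from being joined to a pair from which it already holds a task, so that $\Delta=2s$ suffices. A node joined to a pair receives both of its tasks. The row sums of $\mG_2$ are $2d(P-K)$, and column $j$ has sum $2d(P-\omega_j)$.

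Every row and column of $\mG_1+\mG_2$ has sum $2dP$. The layer $\mG_3$ consists of $s-2dP$ further perfect matchings, each of which matches $U$ to the spare nodes and the other tasks to the equation nodes. Since $n_1\ge2s$, Hall's theorem lets us choose them one at a time among the unused task-node pairs. The code $\mG$ is now $s$-regular.

Let $\overline\mG_1$ and $\overline\mG_2$ be obtained by replacing every $\mW$ above by $\overline\mW$. The blocks of $\mG_1-\overline\mG_1$ occupy disjoint rows, and each column is nonzero in at most $q$ of them. Hence $\|\mG_1-\overline\mG_1\|\le3P\sqrt{2dq}$. Also $\|\mG_2-\overline\mG_2\|\le6P\sqrt{2d}$ and $\|\mG_3\|<4P$. Thus
\begin{equation}\label{close}
\|\mG-\overline\mG_1-\overline\mG_2\|=O(\sqrt s),\qquad\text{and}\qquad(\overline\mG_2)_{ij}=\frac{2d}{k}(P-\omega_j).
\end{equation}

\medskip\noindent\textbf{The satisfiable case.}
Take $\vy$ from Lemma \ref{equations}. Let $T$ consist of the spare nodes and the nodes of violated equations, so that $|T|\le2\eta k\le\epsilon k$. Put $\kappa=s/(2db)\le2P$. Define $\vw$ to be $1-\kappa y_v$ on each task of a cluster $V_v$, to be $1+\kappa y_v$ on the partner of that task, and to be $1$ elsewhere.

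The vector $\vw-\ones$ sums to zero on each pair and vanishes outside $U$. For an equation node $j$, only the first layer therefore contributes to $\vg_j^T(\vw-\ones)$. This gives
$$\vg_j^T\vw=s-2d\kappa\,\vc_{e(j)}^T\vy=s\big(1-\vc_{e(j)}^T\vy/b\big),$$
which is zero for $j\notin T$. Moreover $\vw^T\ones=k$ and $\|\vw\|^2\le(1+\kappa^2)k$. By \eqref{dual}, every $S$ disjoint from $T$ has $\err(\mG_S)\ge k/(1+4P^2)$.

\medskip\noindent\textbf{The unsatisfiable case.}
Let $|S|\ge\epsilon k\ge3\eta k$, and let $S_0$ be the set of equation nodes in $S$. Then $|S_0|\ge2\eta k$. By Lemma \ref{equations}, every real $\vy$ has $|\vc_{e(j)}^T\vy-b|>\tau$ for at least $\eta k$ nodes $j\in S_0$. Let $\vz$ be the component of $\ones\in\RR^{S_0}$ orthogonal to the subspace $\{(\vc_{e(j)}^T\vy)_{j\in S_0}:\vy\in\RR^h\}$. Then
$$\ones^T\vz=\|\vz\|^2\ge\frac{\eta\tau^2k}{b^2},\qquad\sum_{j\in S_0}z_j\vc_{e(j)}=\zero,\qquad\sum_{j\in S_0}z_j\omega_j=0,$$
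where the last identity is the sum of the coordinates of the second. Define
$$\vx=\frac{k}{2dP\|\vz\|^2}\,\vz,$$
extended by zero outside $S_0$. Then $\|\vx\|^2=O(k/s^2)$.

For $v\ge1$, each row of $\overline\mG_1$ in $V_v$ is proportional to the vector of weights $(\vc_{e(j)})_v$. The rows in $V_0$ are supported on the spare nodes. Hence $\overline\mG_1\vx=\zero$. By \eqref{close}, $\overline\mG_2\vx=\ones$, and so
$$\|\mG\vx-\ones\|^2\le\|\mG-\overline\mG_1-\overline\mG_2\|^2\|\vx\|^2=O(k/s).$$
Since $\vx$ is supported on $S$, this completes the proof.
\end{proof}

\begin{cor}\label{lower}
Fix $\delta$ and assume $\mathrm{NP}\ne\mathrm{RP}$. On $s$-regular codes, every efficient adversary has ratio $\Omega(s)$ for optimal decoding. If $\delta<1/2$, it has ratio $\Omega(\min\{t,s\})$ for $t$-step decoding.
\end{cor}

\begin{proof}
We may assume $s\ge s_0$. Apply Theorem \ref{hard} with $\epsilon=\min\{\delta,1-\delta\}$. In the satisfiable case, some $\mA$ has $\err_t(\mA)\ge\err(\mA)\ge ck$. In the unsatisfiable case, every $\mA$ has $\err(\mA)\le Ck/s$. If $\delta<1/2$, we also have
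$$\|\mB^t\mA\|^2\le\max_{0\le\lambda\le s^2}\lambda(1-\lambda/\nu)^{2t}\le s^2\max\Big\{\frac1{2t},\Big(\frac\delta p\Big)^{2t}\Big\}=O(s^2/t).$$
With $\vx$ from the theorem, write $\vu_t=\mB^t(\ones-\mA\vx)+\mB^t\mA\vx$. This gives $\err_t(\mA)=O(k/s+k/t)$.

Both errors can be computed in polynomial time for a given $\mA$. An adversary whose ratio is a small enough constant multiple of the stated one would, on satisfiable instances, exceed these upper bounds with probability at least $1/2$. This would place 3SAT in $\mathrm{RP}$.
\end{proof}

This proves Theorem \ref{main}. Theorem \ref{hard} also limits the certification of codes. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound and efficiently checkable certificate, spectral or otherwise, can establish worst-case error below $ck$ for every code whose worst-case error is at most $Ck/s$.

\begin{remark}\normalfont
For $\delta\le1/2$, the gap can be taken to be $c'\delta k$ versus $C'\delta k/s$ with absolute constants, matching the FRC and Ramanujan errors in their dependence on $\delta$ as well. Take a code of size $k_0$ from Theorem \ref{hard} with $\epsilon=1/4$. This suffices for $\delta\ge1/4$. For $\delta<1/4$, add Alon's $s$-regular graph as a second diagonal block, of a size that makes $\delta k=2k_0/3$. The errors of the two blocks add. The first block always keeps a third of its nodes. The second keeps half of its nodes, and so contributes $O(\delta k/s)$ by the expander bound of \cite{raviv}.
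\end{remark}

\section{Trapdoor Gradient Codes}

\subsection{Sampling Hard Codes}
NP-hardness alone does not tell us how to produce a code that resists efficient adversaries. A standard cryptographic argument does.

\begin{cor}\label{trap}
Assume that one-way functions exist, and let $\epsilon,c,C,s$ be as in Theorem \ref{hard}. We can efficiently sample an $s$-regular code $\mG$, together with a set $T$ of at most $\epsilon k$ nodes whose removal causes error at least $ck$, with the following property. Any randomized polynomial-time algorithm given $\mG$ has negligible probability of finding $S$ with $|S|\ge\epsilon k$ and $\err(\mG_S)>Ck/s$.
\end{cor}

\begin{proof}
By \cite{hill}, there is a pseudorandom generator $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. Let $\varphi_z$ be a formula expressing that $z$ lies in the image of $\Gamma$. Draw a random seed, let $z$ be its image, and apply Theorem \ref{hard} to $\varphi_z$. The seed yields $T$. If $z$ were instead uniform, then $\varphi_z$ would be unsatisfiable with probability at least $1-2^{-\lambda}$, and no such $S$ would exist. An algorithm that finds one with non-negligible probability therefore distinguishes the output of $\Gamma$ from uniform.
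\end{proof}

\subsection{Hiding Stragglers in an Arbitrary Code}
If we allow large coefficients, we can hide a fatal straggler set in any code while nearly preserving its error on the sets an efficient adversary can find.

\begin{theorem}\label{compile}
Fix $\epsilon\in(0,1/2)$. There is a polynomial-time algorithm that takes a formula $\varphi$ and an integer $k\times n$ code $\mG$, with $n$ at least a fixed polynomial in the length of $\varphi$, and appends at most $n^\epsilon$ rows to $\mG$. Each column gains $O_\epsilon(1)$ nonzero entries, and the resulting code $\mG'$ satisfies:
\begin{enumerate}
\item $\err(\mG'_S)\ge\err(\mG_S)$ for every $S$.
\item A satisfying assignment efficiently yields a set $T$ with $|T|\le\epsilon n$ such that $\err(\mG'_S)\ge k$ for every $S$ disjoint from $T$.
\item If $\varphi$ is unsatisfiable, every $S$ with $|S|\ge\epsilon n$ has a subset $S'$ with $|S\setminus S'|\le n^\epsilon$ and $\err(\mG'_S)\le\err(\mG_{S'})+n^\epsilon$.
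\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{equations} with $L=\lceil3/\epsilon\rceil$, and assume $n^\epsilon\ge m+h+2$. Assign node $j\in[n]$ the equation $e(j)\equiv j\pmod m$, so that each equation has at most $2n/m$ nodes. Let $\sigma_j=\ones^T\vg_j$. For a large integer $Q$, append to column $j$ the $h+1$ entries
$$Q^j(\vc_{e(j)},-b)-\sigma_j(\zero,1).$$
Appending rows cannot decrease the error, which gives the first claim.

For the second claim, take $\vy$ from Lemma \ref{equations} and let $\vw=(\ones,\vy,1)$. Its inner product with column $j$ of $\mG'$ is $Q^j(\vc_{e(j)}^T\vy-b)$. This vanishes outside a set $T$ of at most $2\eta n\le\epsilon n$ nodes. Since $\vw$ is a zero-one vector with at least $k$ ones, \eqref{dual} gives error at least $k$.

For the third claim, let $S^*$ contain the highest-numbered node in $S$ of each equation that $S$ meets, and let $S'=S\setminus S^*$. Then $\eta m<\epsilon m/2\le|S^*|\le m$. The equations of $S^*$ therefore have no common real solution, so there are numbers $\lambda_j$ with
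$$\sum_{j\in S^*}\lambda_j(\vc_{e(j)},-b)=(\zero,1).$$
Let $\vx'$ be an optimal decoding vector for $\mG_{S'}$, and put $\gamma=\sum_{i\in S'}\sigma_ix'_i$. Extend $\vx'$ to a vector $\vx$ on $S$ by setting
$$x_j=\gamma\lambda_jQ^{-j}-\sum_{i\in S':\,e(i)=e(j)}x'_iQ^{i-j}\qquad(j\in S^*).$$
Then $\sum_{j\in S}x_jQ^j(\vc_{e(j)},-b)=\gamma(\zero,1)$, and hence
\begin{equation}\label{side}
\mG'_S\vx=(\mG_{S'}\vx',\zero,0)+\sum_{j\in S^*}x_j(\vg_j,\zero,-\sigma_j).
\end{equation}
By Cramer's rule, $\vx'$ and the $\lambda_j$ can be chosen with entries bounded by $2^{\mathrm{poly}(I)}$, uniformly in $S$, where $I$ is the input length. Every power of $Q$ in the definition of $x_j$ has a negative exponent. We can therefore fix $Q$, with polynomially many bits and independently of $S$, so that the last sum in \eqref{side} has norm at most $1/(3(k+h+1))$. The first term has squared distance $\err(\mG_{S'})+h+1\le k+h+1$ from $\ones$. It follows that $\err(\mG'_S)\le\err(\mG_{S'})+h+2$.
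\end{proof}

We apply this to the projective plane codes of \cite{kadhe}. For a prime $\ell$, the incidence matrix of the plane of order $\ell$ has $n=\ell^2+\ell+1$ rows and columns. Any $r$ of its columns satisfy $\mA^T\mA=\ell\mI+\ones\ones^T$ and $\mA^T\ones=(\ell+1)\ones$. As observed in \cite{kadhe}, the error thus depends only on $r$. It equals
$$E(r)=n-\frac{r(\ell+1)^2}{\ell+r}=\frac{\ell(n-r)}{\ell+r}.$$

\begin{cor}\label{plane}
Assume that one-way functions exist, and fix $\delta\in(0,1)$. We can efficiently sample codes with $n$ nodes, $k=(1+o(1))n$ tasks and $(1+o(1))\sqrt n$ tasks per node such that, for $r=\lceil(1-\delta)n\rceil$:
\begin{enumerate}
\item Every set of $r$ non-stragglers has error at least $E(r)=(1+o(1))\frac{\delta}{1-\delta}\sqrt n$.
\item Every efficient adversary causes error at most $(1+o(1))E(r)$, except with negligible probability.
\item The sampler knows a set of $r$ non-stragglers with error at least $n$.
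\end{enumerate}
\end{cor}

\begin{proof}
Fix $\epsilon<\min\{\delta,1-\delta\}$. Apply Theorem \ref{compile} to a sufficiently large plane and the formula $\varphi_z$ from the proof of Corollary \ref{trap}. The first and third claims are immediate. If $\varphi_z$ is unsatisfiable, every set of size $r$ has error at most $E(r-n^\epsilon)+n^\epsilon=(1+o(1))E(r)$, since $\epsilon<1/2$. An adversary that exceeds this bound with non-negligible probability would again distinguish the output of $\Gamma$ from uniform.
\end{proof}

Choosing stragglers at random is itself an efficient adversary, so its error is $(1+o(1))E(r)$ with high probability. This proves Theorem \ref{main2}.

\section{Conclusion and Open Problems}

Computational hardness protects a one-step decoder by at most a constant factor. It can protect an optimal decoder by a factor of order $s$, which is the most the trivial attack allows for regular codes. Since that attack is efficient, hardness never takes a code below the order $k/s$ that expanders already achieve. It can, however, make a fragile code computationally indistinguishable from a robust one. Several questions remain.

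\bigskip
\textbf{The dependence on the number of steps:} Our bounds for $t$-step decoding do not match. For large $s$, the best ratio lies between $\Omega(t)$ and $2^{O(t)}$. Is it polynomial in $t$?

\bigskip
\textbf{Practical parameters:} The constants in Theorem \ref{hard} come from parallel repetition and are very poor, and the coefficients in Theorem \ref{compile} have polynomially many bits. Can a stronger cryptographic assumption give trapdoor codes with moderate constants and small coefficients?

\bigskip
\textbf{Sparser codes that neutralize the adversary:} Corollary \ref{plane} uses about $\sqrt k$ tasks per node. Is there a code with $O(\log k)$ tasks per node and average error $o(k)$ on which efficient adversaries gain only a factor $1+o(1)$ over random stragglers?

\end{document}
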